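# The Price of Explainability for Each Group: Fairness, Interpretability, and Privacy in k-Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a model by a simple decision tree has a cost, and some groups may bear much more of it than others. We determine how this cost can be divided, in the worst case, when a $k$-medians clustering in $\ell_1$ is replaced by an axis-aligned tree with $k$ leaves. Our first main result shows that, up to universal constants, $m$ groups can be guaranteed cost ratios $\rho_1,\dots,\rho_m$ exactly when every $\rho_j\gtrsim\log k$ and $\sum_j1/\rho_j\lesssim1$. The price of explainability for the worst-off group is therefore $\Theta(m+\log k)$. We also quantify how additional leaves reduce this price. Our second main result concerns differentially private algorithms with public centres and purely multiplicative guarantees. With failure probability $\beta\le1/2$, and for $\epsilon\le1$ and $\delta\le\beta/m$, the best ratio becomes $\Theta((m/\beta)\log k)$. For $m=k$ groups, a polylogarithmic ratio takes polynomially many leaves without privacy, and $k^{\Omega(\log k/\log\log k)}$ leaves with it.

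## 1 Introduction

Institutions often sort people into a few types and offer each type a standard treatment. We may ask that the sorting rule be *interpretable*, that it be *fair* to every protected group, and that it keep the underlying data *private*.

Kleinberg and Mullainathan (2019) and Agarwal (2020) showed that, under assumptions on the data, a simplified classifier can be replaced by a more complex one that is both fairer and more accurate. These theorems are qualitative, and the improvement may be arbitrarily small. They leave open how much inequity simplicity can force, and how much complexity removes it. Agarwal also asks about private algorithms that are fair with high probability, and about the interaction of privacy with interpretability.

We study these questions in explainable $k$-medians clustering, where the *average* cost of interpretability is well understood. A reference model sends each person to the nearest of $k$ centres, and the person's cost is the distance to that centre. The simple model is a decision tree. A tree with $k$ leaves raises the average cost by a factor of $\Theta(\log k)$ in the worst case. We ask what a single tree can promise to each of $m$ groups.

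Our **first main result** characterises these promises up to constant factors. Each group's ratio $\rho_j$ must be at least of order $\log k$, and the ratios must satisfy $\sum_j1/\rho_j\le1$. Up to constants, these two conditions are also sufficient. The tree is found efficiently by a random process in which groups may veto tests. We then allow larger trees. For fixed $k$, large compared with $t$, about $k^t$ leaves reduce the growth of the price from $m$ to $m^{1/t}$, and no further. Returning to the price $O(\log k)$ takes roughly one leaf per group, up to factors polynomial in $k$.

Our **second main result** adds privacy. Given the centres, privacy is free for the average cost, because the known optimal algorithm never looks at the data. This fails for multiplicative guarantees to every group. With $k$ leaves, privacy turns the sum $m+\log k$ into the product $m\log k$. At a polylogarithmic price, it can force superpolynomially larger trees.

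## 2 Related Work

Dasgupta et al. (2020) introduced explainable clustering and proved a lower bound of $\Omega(\log k)$. Makarychev and Shan (2021), Gamlath et al. (2021), and Esfandiari, Mirrokni, and Narayanan (2022) nearly matched it with random cuts. Gupta et al. (2023) and Makarychev and Shan (2023) closed the gap. Makarychev and Shan (2022) study extra leaves for the average $k$-means cost. Laber and Murtinho (2021) give dimension-dependent bounds for $k$-centres, which protects the worst-off individual.

Minimising the largest average cost of a group is called socially fair clustering (Abbasi, Bhaskara, and Venkatasubramanian 2021; Ghadiri, Samadi, and Vempala 2021). We know of no earlier tight bound on its price of explainability.

Conflicts between fairness and privacy in classification are studied by Cummings et al. (2019), Agarwal (2020), and Sanyal, Hu, and Yang (2022). Ferry et al. (2023) survey the interactions among all three requirements.

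## 3 Trade-Offs between Fairness and Interpretability

**Informal Version of Result** A tree with $k$ leaves has a fixed amount of protection to distribute. A group that receives a share $p$ of it pays a factor of about $\log k+1/p$, and in the worst case nothing better is possible.

### 3.1 Formalising the Framework

Throughout, $k\ge2$ and $\|\cdot\|$ is the $\ell_1$ norm.

**Groups and Centres** Each individual has a feature vector in $\mathbb R^d$. The groups $X_1,\dots,X_m$ are finite non-empty multisets of such vectors, and they may overlap. A reference model is a set $C$ of $k$ centres. We write $c(x)$ for a nearest centre to $x$, and $r(x)=\|x-c(x)\|$.

**Trees** A tree has a test $x_i\le\theta$ at each internal node and a point of $\mathbb R^d$ as the label of each leaf. The label reached by $x$ is $T(x)$. Our upper bounds for $k$-medians use only labels in $C$, while our lower bounds allow arbitrary labels.

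**Evaluating Trees** Let

$$\mathrm{cost}_j(C)=\frac1{|X_j|}\sum_{x\in X_j}r(x),\qquad \mathrm{cost}_j(T)=\frac1{|X_j|}\sum_{x\in X_j}\|x-T(x)\|.$$

The *ratio* of group $j$ is $\mathrm{cost}_j(T)/\mathrm{cost}_j(C)$. The trees we build send each centre to itself, so our upper bounds may ignore groups with $\mathrm{cost}_j(C)=0$.

**Definition** (Achievable ratios). *A positive vector $(\rho_1,\dots,\rho_m)$ is achievable if, in every dimension, for all groups and every set $C$ of $k$ centres, some tree with at most $k$ leaves has $\mathrm{cost}_j(T)\le\rho_j\,\mathrm{cost}_j(C)$ for all $j$.*

**Definition** (Fair price of explainability). *$P(k,m,L)$ is the supremum of*

$$\frac{\min_{T\text{ with at most }L\text{ leaves}}\ \max_j\mathrm{cost}_j(T)}{\min_{|C|=k}\ \max_j\mathrm{cost}_j(C)}$$

*over all dimensions and all choices of $m$ groups for which the denominator is positive.*

We use two published results.

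- **Fact A** (Dasgupta et al. 2020). $P(k,1,k)=\Omega(\log k)$.
- **Fact B** (Makarychev and Shan 2023; Gupta et al. 2023). There is a random tree with $k$ leaves labelled by $C$, whose distribution depends only on $C$, such that $\mathbb E\|x-T(x)\|\le(2\ln k+2)\,r(x)$ for every $x$.

### 3.2 Trees with k Leaves

**Theorem 1.** *There is a universal constant $\kappa$ such that the following hold.*

*(a) If every $\rho_j\ge\kappa\ln k$ and $\sum_j1/\rho_j\le1/\kappa$, then $(\rho_j)$ is achievable. Given $C$, a suitable tree can be found in expected polynomial time.*

*(b) If $(\rho_j)$ is achievable, then every $\rho_j\ge(\ln k)/\kappa$ and $\sum_j1/\rho_j\le1$.*

**Corollary 2.** *$P(k,m,k)=\Theta(m+\log k)$.*

We first outline the proof of (a). We discard candidate tests one at a time through a game of double or nothing, and build the tree from them in the reverse order. Each group has an account that controls its eventual cost, and may veto a coin toss that puts too much of this account at stake. Very few vetoes keep an account bounded, and each veto only slightly weakens the guarantee for everyone else.

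**Cuts** In each coordinate $i$, sort the distinct values taken by the individuals and the centres. Consecutive values $a<a'$ define a *cut* $x_i\le a$ of length $a'-a$. Let $\lambda_\omega$ be the length of cut $\omega$, rounded up to an integer power of two. For individuals or centres $x,x'$, let $D(x,x')$ be the sum of $\lambda_\omega$ over the cuts that separate them. Then

$$\|x-x'\|\le D(x,x')\le2\|x-x'\|.$$

**The Process** At the start, each cut $\omega$ is *live* and has weight $\lambda_\omega$. While live cuts remain, select one of least weight.

1. If some group vetoes it, by the rule below, *retire* it.
2. Otherwise toss a fair coin. On heads double its weight, and on tails retire it.

Each cut is selected at most twice in expectation. Let $Z(x,x')$ be the current total weight of the live cuts that separate $x$ from $x'$.

A *checkpoint* is either the start, or the moment just after a retirement. Its *level* $u$ is $0$ at the start, and otherwise is the weight of the cut just retired. The least live weight never decreases. So at a checkpoint all live weights are at least $u$, and all earlier selections were made at weights at most $u$.

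**The Tree** Begin with a single leaf, and go through the cuts in reverse order of retirement. Apply each cut to every current leaf that has centres on both sides of it. This produces $k$ leaves, each containing one centre, which becomes its label.

The live set $W$ at any checkpoint is a prefix of this order. Let $T_W$ be the partial tree after that prefix. It has two properties.

- **(P1)** Points that no cut of $W$ separates lie in the same leaf of $T_W$.
- **(P2)** No cut of $W$ separates two centres in the same leaf of $T_W$, since such a cut would have been applied.

**Accounts** Each individual $x$ has two *meters*, $M_1(x)$ and $M_2(x)$. A meter equals $Z(x,c(x))$ up to and including the checkpoint at which it stops, and is constant afterwards.

- $M_1(x)$ stops as soon as at most one live cut separates $x$ from $c(x)$.
- $M_2(x)$ stops as soon as some centre is separated from $x$ by no live cut.

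The *account* of group $j$ is

$$V_j=\frac{\sum_{x\in X_j}\big(M_1(x)+M_2(x)\big)}{2\sum_{x\in X_j}D(x,c(x))}.$$

It starts at $1$. The group's *stake* in a live cut is that cut's contribution to $V_j$ through meters that have not stopped. Doubling the cut raises $V_j$ by the stake, and retiring it lowers $V_j$ by the stake. The stakes in all live cuts sum to at most $V_j$.

**Vetoes** Group $j$ has a parameter $K=K_j\ge4$, and passes through phases $s=0,1,\dots$. Put

$$h_s=K(1-2^{-s-1}),\qquad b_s=K4^{-s}/512.$$

In phase $s$, the group vetoes the selected cut if its stake exceeds $b_s$. It moves to phase $s+1$ as soon as $V_j>h_s$.

**Claim 3.** *We always have $V_j\le K_j$, and group $j$ casts at most $1024/K_j$ vetoes in expectation.*

*Proof.* Let $g_s=K2^{-s-2}$. Phase $0$ starts with $V_j=1\le h_0-g_0$. A step in phase $s$ raises $V_j$ by at most $b_s$, so phase $s+1$ starts with $V_j\le h_s+b_s\le h_{s+1}-g_{s+1}$. In particular, $V_j\le K$ throughout.

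Condition on the history up to the start of phase $s$. Let $v$ be the account and $y_\omega$ the stakes at that time, so that $\sum_\omega y_\omega\le v$. For $i\ge0$, a cut is selected an $(i+1)$th time in this phase only after $i$ heads, which has probability at most $2^{-i}$. Its stake is then at most $2^iy_\omega$, because meters never restart.

For $y_\omega>0$, let $i_0$ be the least $i\ge0$ with $2^iy_\omega>b_s$. The group vetoes $\omega$ in this phase with probability at most $2^{-i_0}\le y_\omega/b_s$. So it casts at most $v/b_s$ vetoes in this phase, in expectation.

The expected sum of squared stakes over the tosses for $\omega$ in this phase is at most

$$\sum_{i<i_0}2^{i}y_\omega^2+\sum_{i\ge i_0}2^{-i}b_s^2\le4y_\omega b_s.$$

The changes to $V_j$ caused by tosses in this phase thus form a martingale with variance at most $4vb_s$. Vetoes, by any group, can only lower $V_j$. By Doob's maximal inequality, the next phase is reached with probability at most $4vb_s/g_s^2=v/(8K)$.

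We have $v=1$ in phase $0$ and $v\le K$ later. Hence phase $s\ge1$ is reached with probability at most $8^{-s}/K$, and the expected number of vetoes is at most

$$\frac1{b_0}+\sum_{s\ge1}\frac{8^{-s}}K\cdot\frac K{b_s}=\frac{1024}K.\qquad\square$$

Let $R$ be the total number of vetoed cuts, and let $A=128\ln k+8R$.

**Claim 4.** *With probability at least $3/4$, at every checkpoint and for all centres $c,c'$,*

$$D(c,c')\le8Z(c,c')+Au.\tag{1}$$

*Proof.* At the start $D=Z$, so consider later checkpoints. Draw all coins in advance, and let $G_\omega$ be the number of heads before the first tail in the sequence for $\omega$.

Fix distinct centres $c,c'$, write $D=D(c,c')$, and fix a power of two $u$. Call a cut that separates $c$ from $c'$ *short* if $\lambda_\omega\le u$. Call a short cut *lucky* if $\lambda_\omega2^{G_\omega}\ge2u$. Short cuts are lucky independently, with probabilities $\lambda_\omega/(2u)$.

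Suppose that $D/u\ge128\ln k$ and that short cuts contribute at least half of $D$. The expected number of lucky cuts is then at least $D/(4u)$. By the Chernoff bound, there are at least $D/(8u)$ of them, except with probability $e^{-D/(32u)}$. Summing over all such $u$ and all pairs of centres, the failure probability is at most

$$\binom k2\sum_{i\ge0}k^{-4\cdot2^i}\le k^{-2}\le\frac14.$$

Assume there is no failure, and take a checkpoint of level $u$. If $D<128u\ln k$, then (1) holds. If short cuts contribute less than half of $D$, then $Z(c,c')\ge D/2$, because the other cuts have never been selected. In the remaining case there are at least $D/(8u)$ lucky cuts. None has yet been retired by a coin, so all but $R$ of them are live, with weight at least $u$. Hence $Z(c,c')\ge D/8-Ru$, which gives (1). □

**Claim 5.** *On the event of Claim 4, the final meters of every individual satisfy*

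$$D(c(x),T(x))\le(8+A)\big(M_1(x)+M_2(x)\big).$$

*Proof.* Write $c=c(x)$ and $c'=T(x)$. The centre $c'$ lies in the leaf of $x$ in every partial tree.

Let $W$ and $u$ be the live set and the level when $M_2(x)$ stops. Some centre is not separated from $x$ by $W$. By (P1) and (P2), neither is $c'$. So at this checkpoint

$$Z(c,c')=Z(c,x)=M_2(x).$$

If $M_2(x)>0$, or if this checkpoint is the start, then $u\le M_2(x)$ and (1) proves the claim.

Otherwise, let $\omega$ be the cut just retired. No cut of $W$ separates $x$ from $c$, but $W\cup\{\omega\}$ separates $x$ from every centre. By (P1), $x$ and $c$ share a leaf of $T_W$. By (P2), no centre in this leaf is separated from $x$ by $W$, so all of them are separated from $x$ by $\omega$. They therefore lie on one side of $\omega$, and $\omega$ is not applied to this leaf.

Let $W'$ and $u'$ be the live set and the level when $M_1(x)$ stopped. Then $W'\supseteq W\cup\{\omega\}$, and $\omega$ is the only cut of $W'$ that separates $x$ from $c$. Hence $M_1(x)\ge u'$, and $x$ and $c$ still share a leaf in $T_{W'}$. This leaf also contains $c'$, so $Z(c,c')=0$ at that checkpoint by (P2). Now (1) gives $D(c,c')\le Au'\le AM_1(x)$. □

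*Proof of Theorem 1.* (a) Given shares $p_j>0$ with $\sum_jp_j\le1$, set

$$K_j=4+\frac{4096}{p_j\ln k}.$$

Claim 3 gives $\mathbb ER\le(\ln k)/4$. So with probability at least $1/2$, we have $R\le\ln k$ and the event of Claim 4 holds. In that case $8+A\le148\ln k$. By Claim 3,

$$\sum_{x\in X_j}\big(M_1(x)+M_2(x)\big)\le4K_j\sum_{x\in X_j}r(x).$$

By Claim 5 and the triangle inequality, the ratio of each group $j$ is at most

$$1+592K_j\ln k\le\kappa_0\left(\ln k+\frac1{p_j}\right)$$

for a universal constant $\kappa_0$. With $\kappa\ge2\kappa_0$ and $p_j=\kappa/\rho_j$, this is at most $\rho_j$. We can check the ratios and repeat until we succeed.

(b) The first condition follows from Fact A by making all groups equal. For the second, suppose that $\sigma=\sum_j1/\rho_j>1$. Split the coordinates into blocks $B_j$ of size $\lceil N/\rho_j\rceil$, with $N$ large, and let $d=\sum_j|B_j|$. Let $C$ consist of $\mathbf 0$, $\mathbf 1$, and $k-2$ further points at distance at least $d$ from each other and from the unit cube. Put

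$$X_j=C\cup\{e_i:i\in B_j\},$$

where $e_i$ is the $i$th unit vector. The total reference cost of group $j$ is $|B_j|$.

Two points in the same leaf have combined cost at least their distance. So if two centres share a leaf, every group has total cost at least $d$. Otherwise each leaf contains exactly one centre. The test that separates $\mathbf 0$ from $\mathbf 1$ reads some coordinate $i\in B_j$, and it keeps $e_i$ out of the leaf of $\mathbf 0$. Then $e_i$ shares a leaf with a centre at distance at least $d-1$.

In both cases some group $j$ has ratio at least $(d-1)/|B_j|$. For every $j$, this tends to $\sigma\rho_j>\rho_j$ as $N\to\infty$. □

*Proof of Corollary 2.* For the upper bound, apply (a) to optimal centres with $\rho_j=\kappa(m+\ln k)$. With equal blocks, all groups in the instance of (b) have the same size and reference cost, so $P(k,m,k)\ge m$. Fact A gives the other term. □

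### 3.3 Differences with Respect to Previous Work

1. Fact B protects each group in expectation over the tree. For the single tree that is deployed, it yields only $O(m\log k)$. Theorem 8 shows that no algorithm that ignores the data can do better.
2. Applying cuts in a random order is the method of the papers cited in Section 2, and our reweighting resembles priority sampling (Duffield, Lund, and Thorup 2007). The new ingredients are the stopped meters and the vetoes. Building the order backwards makes the effect of each toss on each account known before the coin is tossed.
3. The additive form of the price depends on the objective. For $k$-means, the price is at least $mk/48$ (Proposition 13).

### 3.4 General Case

We now allow more leaves, and ask how quickly complexity buys fairness. The proofs are in the appendix.

**Theorem 6.** *Let $1\le t<k$ be an integer.*

*(a) If $t\ge2$ and $L\ge16^{t^2}k^t$, then $P(k,m,L)=O(m^{1/t}\log k)$.*

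*(b) If $L<\binom k{t+1}$, then $P(k,m,L)\ge\frac1t\left(m/k^{t+1}\right)^{1/t}-2$.*

Fix $k$ and $L$, and let $m$ grow. The price is linear in $m$ whenever $k\le L<\binom k2$. It has order exactly $m^{1/t}$ whenever $16^{t^2}k^t\le L<\binom k{t+1}$.

Reaching the price $O(\log k)$ through (a) takes quasi-polynomially many leaves. A tree that adapts to the data needs far fewer.

**Theorem 7.** *Let $q\ge2$ be an integer. For all groups and centres, some tree with $O_q\big(m^{1+2/q}k^{q+2}\log^2(2m)\big)$ leaves gives every group ratio $O_q(\log k)$.*

**Remark.** *The exponent of $m$ cannot go below $1$. For fixed $\xi>0$ and $B$, take $m=k^{t+2}$ with $t$ a large constant. For large $k$ we have $m^{1-\xi}k^B<\binom k{t+1}$, so Theorem 6(b) gives price $\Omega_t(k^{1/t})$ with that many leaves.*

## 4 Trade-Offs between Fairness and Privacy

**Informal Version of Result** The trees of Theorems 1 and 7 use the data to find out whom each test would hurt. If the guarantee must be purely multiplicative, a private algorithm can do little better than ignore the data.

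### 4.1 Setup

The centres and the group memberships are public, and the feature vectors are private. Two inputs are *neighbouring* if they differ in one individual's feature vector.

**Definition** (Differential privacy (Dwork et al. 2006)). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbouring $S,S'$ and all events $E$.*

**Definition** (Fair algorithm). *An algorithm is $(\rho,\beta)$-fair if, on every input in every dimension, with probability at least $1-\beta$ its tree satisfies $\mathrm{cost}_j(T)\le\rho\,\mathrm{cost}_j(C)$ for all $j$.*

### 4.2 Result

**Theorem 8.** *Let $0<\beta\le1/2$, $\epsilon\le1$ and $\delta\le\beta/m$. Suppose that $\mathcal A$ is $(\epsilon,\delta)$-private and $(\rho,\beta)$-fair, and outputs trees with at most $L$ leaves.*

*(a) If $L=k$, then $\rho=\Omega((m/\beta)\log k)$.*

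*(b) If $L\le\frac12\binom k{t+1}$ for an integer $1\le t<k$, then $\rho\ge\frac1{32t}(m/\beta)^{1/t}-2$.*

*Conversely, $(0,0)$-private algorithms achieve $\rho=O((m/\beta)\log k)$ with $k$ leaves, and $\rho=O((m/\beta)^{1/t}\log k)$ with $16^{t^2}k^t$ leaves for every integer $t\ge2$.*

Letting $\beta\to0$ in (a) shows that a purely private tree with $k$ leaves cannot guarantee any finite ratio with certainty. This is an analogue of the impossibility theorem of Agarwal (2020).

**Corollary 9.** *Let $m=k$, $\beta=1/2$, $\epsilon\le1$ and $\delta\le1/(2k)$, and fix $B>1$. Without privacy, $O(k^6\log^2k)$ leaves give every group ratio $O(\log k)$. With privacy, $k^{O(\log k)}$ leaves suffice for this, and $k^{\Omega(\log k/\log\log k)}$ leaves are necessary even for ratio $(\ln k)^B$.*

The idea is that every small tree misplaces some fraction of the possible individuals. A private algorithm cannot keep this fraction away from the individuals who are present.

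**Claim 10.** *Take $\beta,\epsilon,\delta$ as in Theorem 8. Let $x_1,\dots,x_m$ be independent draws from a distribution $\nu$, and let $T$ be computed from them by an $(\epsilon,\delta)$-private algorithm. Suppose that each possible output $T$ has a set $\mathrm{Bad}(T)$ of $\nu$-measure at least $\pi$. If with probability at least $1-\beta$ no $x_j$ lies in $\mathrm{Bad}(T)$, then $\pi\le8\beta/m$.*

*Proof.* Let $E_j(T)$ be the event that $x_j\in\mathrm{Bad}(T)$ and $x_l\notin\mathrm{Bad}(T)$ for all $l\ne j$. These events are disjoint, so their probabilities sum to at most $\beta$.

Let $T'$ be the output when $x_j$ is replaced by a fresh draw. Then $x_j$ is independent of $T'$ and the other points, so $\Pr[E_j(T')]\ge\pi(1-\beta)\ge\pi/2$. Applying privacy conditionally on all the draws gives $\pi/2\le e\Pr[E_j(T)]+\delta$. Summing over $j$ gives $m\pi/2\le(e+1)\beta$. □

*Proof of Theorem 8.* (a) Put $N=m/\beta$. If $N\le256$, the bound follows from Theorem 1(b). Otherwise let $d=\lceil N\log_2k/16\rceil\ge16\log_2k$.

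Two random points of $\{0,1\}^d$ are closer than $d/4$ with probability at most $e^{-d/8}$. So we can choose $C\subseteq\{0,1\}^d$ with all pairwise distances at least $d/4$. Let $\nu$ pick a uniform centre and flip a uniform coordinate. Let group $j$ consist of $x_j$ and a copy of each centre, so that its total reference cost is $1$.

If two centres share a leaf of $T$, let $\mathrm{Bad}(T)$ contain all points. Otherwise each leaf contains one centre, and we let $\mathrm{Bad}(T)$ contain the points $x$ outside the leaf of $c(x)$. In both cases, $x_j\in\mathrm{Bad}(T)$ gives group $j$ a ratio of at least $d/4-1$.

In the second case every test splits the centres that reach it, so no path reads a coordinate twice. The average depth of the $k$ leaves is at least $\log_2k$, and flipping a coordinate read on the path of a centre gives a bad point. So we may take $\pi=(\log_2k)/d>8/N$. By Claim 10, $\rho\ge d/4-1=\Omega(N\log k)$.

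(b) Use the instance of Claim 12 in the appendix, with $b=\lfloor t(\rho+1)\rfloor+1\le t(\rho+2)$. Let $\nu$ be uniform on its points, let $X_j=\{x_j\}$, and let $\mathrm{Bad}(T)$ be the misplaced points. A misplaced point has ratio at least $(b-t)/t>\rho$. By Claim 12 we may take $\pi=1/(2(t+1)b^t)$. Claim 10 gives $b^t\ge m/(16(t+1)\beta)$, and the bound follows because $16(t+1)\le32^t$.

For the converse with $k$ leaves, use Fact B, Markov's inequality and a union bound. For larger trees, use Claim 11 in the appendix. □

*Proof of Corollary 9.* The upper bounds are Theorem 7 with $q=2$ and Theorem 8 with $t=\lceil\log_22k\rceil$. For the lower bound, take $t=\lfloor\ln k/((B+2)\ln\ln k)\rfloor$. For large $k$, the bound in Theorem 8(b) exceeds $(\ln k)^B$. Hence $L>\frac12\binom k{t+1}=k^{\Omega(t)}$. □

**Remark.** *The lower bounds hold for groups of any larger size, since we can pad them with copies of centres. They do rely on the guarantee being purely multiplicative. Suppose that features and centres are binary, each group has at least $n$ members, and $(\rho_j)$ is as in Theorem 1(a). The score $\max_j\big(\mathrm{cost}_j(T)/\rho_j-\mathrm{cost}_j(C)\big)$ has sensitivity at most $2d/n$. Its minimum over the at most $(4dk)^k$ trees with $k$ leaves labelled by $C$ is at most $0$. So the exponential mechanism (McSherry and Talwar 2007) recovers Theorem 1(a) with probability $1-\beta$, up to an additive error of $O\big(\rho_jd(k\log(dk)+\log(1/\beta))/(\epsilon n)\big)$.*

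## 5 Conclusion and Future Work

For $k$-medians in $\ell_1$, we have determined up to constants what a tree with $k$ leaves can promise each group. The worst-off group may pay a factor linear in the number of groups, although the average cost need only grow by a factor of order $\log k$. Larger trees reduce this inequity, and privacy can make them superpolynomially larger when the guarantee is multiplicative.

Several questions remain. The bounds in Theorem 6 differ by factors polynomial in $k$. We do not know the least additive error that lets a private algorithm reach the price $O(m+\log k)$. Our bounds are also worst-case, and it would be useful to know which assumptions on the groups remove the dependence on $m$.

## Appendix

**Organisation** Section 6.1 gives the upper bounds for larger trees, and Section 6.2 gives the lower bound. Section 6.3 treats $k$-means.

## 6 Trade-Offs between Fairness and Interpretability (continued)

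### 6.1 Upper Bounds for Larger Trees

Put $a=2\ln k+2$ and $\Lambda=32a$. For $r(x)>0$, let $Y(x)=\|x-T(x)\|/r(x)$. The ratio of a group is the average of $Y(x)$ over its members, weighted by $r(x)$.

**Claim 11.** *For each integer $t\ge2$ there is a random tree, depending only on $C$, with at most $16^{t^2}k^t$ leaves and depth at most $tk+4t^2$, such that*

$$\Pr[Y(x)>v]\le(\Lambda/v)^t\quad\text{for all }x\notin C\text{ and }v>0.$$

*With probability at least $1-\beta$, every group has ratio at most $2\Lambda(m/\beta)^{1/t}$.*

*Proof.* Run $t$ independent trees from Fact B, one after another. This gives at most $t$ candidate centres for $x$. We choose among them by the elimination scheme of Mahalanabis and Štefankovič (2008): the two remaining candidates that are farthest apart hold a duel, and the loser is removed.

For each pair of centres $c,c'$, draw $4t-1$ independent tests in advance. Each test picks coordinate $i$ with probability $|c_i-c_i'|/\|c-c'\|$, and a threshold uniformly between $c_i$ and $c_i'$. A duel is won by the candidate that lies on the side of $x$ in at least $2t$ of these tests. There are at most $t-1$ duels, which gives the bounds on size and depth.

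Let $c^*$ be the candidate nearest to $x$, at distance $\xi\,r(x)$. By Markov's inequality and independence, $\Pr[\xi>v]\le(a/v)^t$. Let $\Delta$ be the distance from $c^*$ to the final winner. If $\Delta>0$, then $c^*$ lost to a candidate at distance at least $\Delta$, because the farthest pair always duels.

A test for the pair $c^*,c'$ separates $x$ from $c^*$ with probability at most $\xi\,r(x)/\|c^*-c'\|$. So, given the candidates, $\Delta>v\,r(x)$ has probability at most $t(4\xi/v)^{2t}\le(8\xi/v)^{2t}$. Averaging over the candidates,

$$\Pr[\Delta>v\,r(x)]\le\int_0^1\Pr\big[(8\xi/v)^{2t}>z\big]\,dz\le\Big(\frac{8a}v\Big)^t\int_0^1z^{-1/2}\,dz=2\Big(\frac{8a}v\Big)^t.$$

Since $Y(x)\le\xi+\Delta/r(x)$, we get $\Pr[Y(x)>v]\le3(16a/v)^t\le(\Lambda/v)^t$.

Let $s=\Lambda(m/\beta)^{1/t}$. Integrating the tail gives $\mathbb E(Y(x)-s)_+\le\Lambda^ts^{1-t}=s\beta/m$. If a group's ratio exceeds $2s$, then its weighted average of $(Y(x)-s)_+$ exceeds $s$. This has probability at most $\beta/m$, and a union bound finishes the proof. □

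*Proof of Theorem 6(a).* Apply Claim 11 to optimal centres, with $\beta=1/2$. □

*Proof of Theorem 7.* By Claim 11 with $t=\lceil\log_24m\rceil$ and $\beta=1/2$, we can fix a tree $T_0$ of depth $h=O(k\log^2(2m))$ in which all ratios are at most $4\Lambda$.

For a node $w$, let $\sigma_j(w)$ be the fraction of $\sum_{x\in X_j}r(x)$ that comes from points reaching $w$. Put $\eta=m^{-2/q}$. Call $w$ *heavy* if $\sigma_j(w)>\eta$ for some $j$, and *light* otherwise. Each depth has at most $m/\eta$ heavy nodes.

Replace the subtree at each topmost light node by an independent tree from Claim 11 with $t=q+1$. The result has $O_q(hmk^{q+1}/\eta)$ leaves, as required.

Points that reach a heavy leaf of $T_0$ keep their labels. So the ratio of group $j$ is at most $4\Lambda+U_j$, where

$$U_j=\sum_w\sigma_j(w)\,Y_{j,w}.$$

The sum is over topmost light nodes with $\sigma_j(w)>0$, and $Y_{j,w}$ is a weighted average of values $Y(x)$ in the tree placed at $w$. For fixed $j$, the $Y_{j,w}$ are independent.

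The tail bound gives $\mathbb EY(x)^q\le(q+1)\Lambda^q$, so $\|Y_{j,w}\|_{L^q}\le2\Lambda$ and $\mathbb EU_j\le2\Lambda$. For independent centred variables $\zeta_w$, the Marcinkiewicz–Zygmund and Minkowski inequalities give

$$\Big\|\sum_w\zeta_w\Big\|_{L^q}\le\kappa_q\Big(\sum_w\|\zeta_w\|_{L^q}^2\Big)^{1/2},$$

where $\kappa_q$ depends only on $q$. Since $\sum_w\sigma_j(w)^2\le\eta$, we obtain $\|U_j-\mathbb EU_j\|_{L^q}\le4\kappa_q\Lambda\sqrt\eta$. By Markov's inequality,

$$\Pr[U_j>2\Lambda+8\kappa_q\Lambda]\le(\sqrt\eta/2)^q=2^{-q}/m.$$

So with positive probability all $m$ ratios are $O_q(\Lambda)$. □

### 6.2 Lower Bound for Larger Trees

The instance is a form of searching with lies (Rivest et al. 1980). Take integers $1\le t<k$ and $b>t$. There are $k$ blocks of $b$ binary coordinates, and the centre $c^{(i)}$ is the indicator vector of block $i$.

Let $I$ be a set of $t+1$ blocks. A *point of $I$* is obtained by choosing a *home* $i\in I$, and adding to $c^{(i)}$ one unit vector from each other block of $I$. Each $I$ has $(t+1)b^t$ points, all with $r(x)=t$.

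A point with home $i$ is *misplaced* if $\|T(x)-c^{(i)}\|\ge b$. Its cost is then at least $b-t$. Since the centres are $2b$ apart, a label is at distance less than $b$ from at most one centre.

**Claim 12.** *If $T$ has $L$ leaves, then at most $L$ sets $I$ have no misplaced point.*

*Proof.* Fix such a set $I$ and walk down from the root. Pass through tests that are constant on binary inputs, and answer repeated coordinates consistently. Answer $1$ for the first coordinate read in each block of $I$, and $0$ for every other coordinate. Stop when $t$ blocks of $I$ have been read, or at a leaf.

Suppose we reach a leaf with two blocks of $I$ unread. Each of them is the home of a point of $I$ that agrees with all the answers. Both points reach this leaf, so one is misplaced, which is a contradiction.

Hence $t$ blocks are read. Let $i$ be the unread block, and let $x_I$ be $c^{(i)}$ plus the $t$ unit vectors that were answered $1$. This point follows the walk and continues to some leaf. The label of that leaf determines $i$. The path to it reads a $1$ in every block of $I\setminus\{i\}$, and in no block outside $I$. So the leaf determines $I$. □

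*Proof of Theorem 6(b).* Let $b=\lfloor(m/k^{t+1})^{1/t}\rfloor$. If $b\le t$, the stated bound is negative. Otherwise there are $\binom k{t+1}(t+1)b^t\le m$ points. Make each point a group, repeating groups if needed. The optimal centres have worst-group cost at most $t$. By Claim 12, a tree with fewer than $\binom k{t+1}$ leaves misplaces some point. So the price is at least $(b-t)/t$, which implies the bound. □

### 6.3 The k-Means Objective

**Proposition 13.** *If costs are squared Euclidean distances, the fair price of explainability with $k$ leaves is at least $mk/48$.*

*Proof.* We adapt the permutation instance of Esfandiari, Mirrokni, and Narayanan (2022). Take a multiple $d\ge6$ of $m\cdot k!$. In each coordinate let the $k$ centres take the values $1,\dots,k$ in some order, with all orders used equally often. Any two centres then have squared distance $dk(k+1)/6$.

Split the coordinates into $m$ equal blocks $B_j$, and put $X_j=C\cup\{c+e_i:c\in C,\ i\in B_j\}$. The groups have equal size, and each has total reference cost at most $kd/m$.

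Either two centres share a leaf, or each leaf contains one centre. In the second case the root test splits the centres, so it separates some $c+e_i$ from $c$, and $c+e_i$ shares a leaf with another centre. In both cases, one leaf holds two members of a group at Euclidean distance at least $\sqrt{dk^2/6}-1\ge\sqrt{dk^2/24}$. Their combined cost is at least $dk^2/48$. Dividing by $kd/m$ gives the result. □
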